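# The Size of Cut-Free Nested Sequent Proofs in Standpoint Logic: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyon and Gómez Álvarez gave a cut-free nested sequent calculus for propositional standpoint logic and proposed to assemble proofs in it from *threads*, one for each *coloring* of the input. We study how many threads a smallest tree-like proof in this calculus has in the worst case. The answer depends on the vocabulary. For inputs of length $n$, it is $n^{\Theta(\log n)}$ over a fixed finite vocabulary, and $2^{\Theta(n)}$ over a fixed finite set of variables with infinitely many standpoints. With infinitely many variables, it lies between $2^{\Omega(n^2/\log n)}$ and $2^{O(n^2)}$, and the lower bound already holds for S5 formulae of modal depth two. If repeated subformulae are counted once, as Lyon and Gómez Álvarez count them, the answer in this last case is $2^{\Theta(n^2)}$. All bounds are unconditional. A formula of length $n$ has at most $2^n$ colorings, so the coloring method cannot produce proofs in general, even if each run guesses $o(n/\log n)$ colorings.

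## 1 Introduction

**Standpoint Logic.** Sources of knowledge that disagree can still be used together if each claim is attributed to a point of view. Standpoint logic (Gómez Álvarez and Rudolph 2021) does this with modalities $\Box_s$ and $\Diamond_s$, which express what is unequivocal and what is conceivable for a standpoint $s$. The universal standpoint $*$ covers all views, and on its own it yields the modal logic S5.

**Example 1.** One catalogue lists the tomato as a fruit ($p$), another does not, and every catalogue decides the matter. This situation is consistent, so the formula denying it is invalid:
$$\Box_*\neg p\ \lor\ \Box_* p\ \lor\ \Diamond_*(p\land\neg p).$$

Validity in standpoint logic is coNP-complete, as it is in classical propositional logic. One may therefore hope that the proofs which explain validity are no larger in the worst case than classical ones.

**Nested Sequents and Proof Size.** Lyon and Gómez Álvarez (2022) introduced a calculus $\mathsf{NS}(\mathcal V)$ for each vocabulary $\mathcal V$. Their algorithm guesses a coloring of the input, which selects one side of each relevant conjunction, and builds the single thread (branch) that the coloring determines. Their Lemma 2 and Theorem 3(1) assert that if all these threads close, then they can be fused into a proof. Every valid formula of length $n$ would then have a proof with at most $2^n$ threads, as in classical logic.

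Example 1 shows that the assertion fails when the coloring is fixed throughout a run, as their text prescribes. The formula has two colorings. Selecting $p$ closes the component created by $\Box_*\neg p$, and selecting $\neg p$ closes the one created by $\Box_*p$. The calculus itself is sound and complete, however. This leaves the question of how small its proofs can be made by *any* method.

For classical formulae, exponential lower bounds go back to Urquhart (1987). D'Agostino (1992) showed that analytic tableaux can be superpolynomially larger than truth tables, and Arai, Pitassi, and Urquhart (2006) found a tight quasi-polynomial gap between tableaux and tree resolution. Classical examples cannot exceed $2^n$ threads. In modal logic, Hrubeš (2007) proved lower bounds for Hilbert systems such as K and S4, and Sigley and Beyersdorff (2022) used games and a modal pigeonhole principle to bound modal resolution. Those results concern PSPACE-complete logics. We know of no earlier superexponential lower bound for a cut-free calculus of S5 or standpoint logic.

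Our main contribution is such a bound. We construct valid S5 formulae of length $n$ and modal depth two whose tree-like proofs all have $2^{\Omega(n^2/\log n)}$ threads, although validity can be decided in time $2^{O(n)}$. The modal depth is optimal, and the exponent is optimal up to a factor $\log n$.

Our second contribution shows how much of the coloring proposal can be recovered: for a fixed finite set of variables, linearly many choices per thread suffice and are sometimes necessary. Our third contribution concerns finite vocabularies, where S5 is decidable in linear time (Halpern 1995). Worst-case proof size there is $n^{\Theta(\log n)}$, even with a single variable.

**Organization of Paper.** Sect. 2 recalls the logic. Sect. 3 recalls the calculus and states the trichotomy. We prove the upper bounds in Sect. 4 and the lower bounds in Sect. 5, and conclude in Sect. 6.

## 2 Standpoint Logic

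**Definition 1 (Syntax).** A *vocabulary* $\mathcal V=\langle\mathcal P,\mathcal S\rangle$ consists of a non-empty set $\mathcal P$ of variables and a set $\mathcal S$ of standpoints with $*\in\mathcal S$. Formulae are given by
$$\varphi::=p\mid\neg p\mid\varphi\lor\varphi\mid\varphi\land\varphi\mid\Box_s\varphi\mid\Diamond_s\varphi .$$
An *input* $\Phi$ has the form $\Gamma\vdash\varphi$, where $\Gamma$ is a finite set of *sharpening statements* $s\preceq s'$ not mentioning $*$.

We identify $\varphi$ with the input $\emptyset\vdash\varphi$ and write $\Box,\Diamond$ for $\Box_*,\Diamond_*$. A formula is *modal* if its outermost operator is a modality. We write $\overline\varphi$ for the negation normal form of the negation of $\varphi$. The relation $\preceq^*_\Gamma$ is the least preorder on $\mathcal S$ that contains $\Gamma$ and has $*$ on top. We put $[m]=\{1,\dots,m\}$, and logarithms are binary.

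**Definition 2 (Length and Size).** The *length* $\|\varphi\|$ is the number of nodes in the syntax tree of $\varphi$. The *size* $|\varphi|$ is the number of its distinct subformulae. Let $\mathcal S_\Phi$ consist of $*$ and the standpoints occurring in $\Phi$. Then $\|\Phi\|=|\mathcal S_\Phi|+\|\varphi\|$ and $|\Phi|=|\mathcal S_\Phi|+|\varphi|$.

Size is the measure of Lyon and Gómez Álvarez, except that we count only the standpoints that occur, so that $\mathcal S$ may be infinite. Clearly $|\Phi|\le\|\Phi\|$.

**Definition 3 (Semantics).** A *model* consists of a non-empty set $\Pi$ of *precisifications*, a valuation of $\mathcal P$ at each of them, and a non-empty set $\sigma(s)\subseteq\Pi$ for each standpoint, with $\sigma(*)=\Pi$. The formula $\Box_s\psi$ (respectively $\Diamond_s\psi$) is true iff $\psi$ is true at all (respectively some) members of $\sigma(s)$. The statement $s\preceq s'$ holds iff $\sigma(s)\subseteq\sigma(s')$. An input $\Gamma\vdash\varphi$ is *valid* iff $\varphi$ is true everywhere in every model of $\Gamma$.

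The truth value of a modal formula is the same at all precisifications of a model.

## 3 Nested Sequent Systems

A *nested sequent* has the form
$$\Gamma\vdash\Sigma_0,(s_1)[\Sigma_1],\dots,(s_l)[\Sigma_l].$$
The multisets of formulae $\Sigma_i$ are its *components*. The component $\Sigma_0$ is the *root*, and for $i\ge1$ the component $\Sigma_i$ is a *nesting* with *label* $s_i$. A sequent is *initial* if some component contains both $p$ and $\neg p$ for a variable $p$.

**Definition 4 (The Calculus).** Read from conclusion to premises, the rules of $\mathsf{NS}(\mathcal V)$ are as follows.

- $(\lor)$ If a component contains $\psi\lor\chi$, add $\psi$ and $\chi$ to it.
- $(\land)$ If a component contains $\psi\land\chi$, add $\psi$ to it in the left premise and $\chi$ in the right premise.
- $(\Box_s)$ If a component contains $\Box_s\psi$, create a new nesting $(s)[\psi]$.
- $(n_s)$ Create a new nesting $(s)[\emptyset]$.
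- $(\Diamond_s)$ If a component contains $\Diamond_s\psi$, add $\psi$ to a nesting with label $s'\preceq^*_\Gamma s$. If $s=*$, one may add it to the root instead.

The last item combines the three diamond rules of the original presentation. As in its explanations and examples, principal formulae are retained.

A *derivation* is a finite tree of sequents built with these rules. It is a *proof* if all its leaves are initial. A *thread* is a path from the conclusion to a leaf. Only $(\land)$ branches, so a proof with at most $b$ applications of $(\land)$ on each thread has at most $2^b$ threads.

**Theorem 1 (Trichotomy).** *Fix $\mathcal V$. Among valid inputs of length (respectively size) at most $n$, the worst-case number of threads needed for a proof in $\mathsf{NS}(\mathcal V)$ is as follows. Constants may depend on $\mathcal V$.*

| Vocabulary | Length at most $n$ | Size at most $n$ |
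|---|---|---|
| $\mathcal P$ and $\mathcal S$ finite | $n^{\Theta(\log n)}$ | $2^{\Theta(n)}$ |
| $\mathcal P$ finite, $\mathcal S$ infinite | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| $\mathcal P$ infinite | between $2^{\Omega(n^2/\log n)}$ and $2^{O(n^2)}$ | $2^{\Theta(n^2)}$ |

The proofs built in Sect. 4 have polynomial height, so the same table holds for the number of sequents in a proof.

## 4 Constructing Small Proofs

Throughout this section, $\Phi$ is an input $\Gamma\vdash\varphi$, and all sequents are obtained from $\Phi$ by applying rules bottom-up.

A valuation *fits* a component if it falsifies every literal that is a member of the component. Thus a sequent is initial iff some component is fitted by no valuation. A valuation that has ceased to fit a component never fits it again higher up.

**Definition 5 (Slots and Duties).** Let $B$ be a set of modal subformulae of $\varphi$, and let $\tau$ be a valuation. Let $F(B,\tau)$ be the least set of subformulae of $\varphi$ containing

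- the members of $B$ and the literals false under $\tau$,
- each disjunction both of whose disjuncts it contains, and
- each conjunction at least one of whose conjuncts it contains.

The *slots* of $B$ are

- a root slot, with standpoint $*$ and own formula $\varphi$;
- for each $s\in\mathcal S_\Phi$, a slot with standpoint $s$ and no own formula;
- for each $\Box_s\psi\in B$, a slot with standpoint $s$ and own formula $\psi$.

The *duties* of a slot with standpoint $s$ are its own formula, if any, and all $\chi$ such that $\Diamond_{s'}\chi\in B$ and $s\preceq^*_\Gamma s'$. The slot is *blocked* if for every $\tau$ some duty lies outside $F(B,\tau)$.

Note that $F(B,\tau)$ is monotone in $B$ and that its modal members are exactly those of $B$. The next lemma is a form of the usual small-model argument.

**Lemma 1.** *$\Phi$ is valid iff every $B$ has a blocked slot. In particular, validity is decidable in time $2^{O(\|\Phi\|)}$.*

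*Proof.* Suppose that $B$ has no blocked slot. For each slot $u$, choose $\tau_u$ such that all its duties lie in $F(B,\tau_u)$. Take the slots as precisifications, with these valuations. For $s\in\mathcal S_\Phi$, let $\sigma(s)$ consist of the slots whose standpoint is $\preceq^*_\Gamma s$. Interpret all other standpoints by the set of all slots. This is a model of $\Gamma$.

By induction on formulae, every member of $F(B,\tau_u)$ is false at $u$. The Boolean cases are immediate. If $\Box_s\psi\in B$, then $\psi$ is a duty of some slot in $\sigma(s)$. If $\Diamond_s\psi\in B$, then $\psi$ is a duty of every slot in $\sigma(s)$. Hence $\varphi$ is false at the root slot.

Conversely, take a counter-model and let $B$ consist of the false modal subformulae. At a precisification with valuation $\tau$, the false subformulae are exactly the members of $F(B,\tau)$. For each slot with standpoint $s$, some member of $\sigma(s)$ falsifies the own formula, if there is one, and every member of $\sigma(s)$ falsifies the other duties. So no slot is blocked.

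For the time bound, enumerate all $B$ and all valuations of the variables in $\varphi$. ∎

For a sequent $\Psi$, let $B(\Psi)$ be the set of modal formulae that are members of its components.

**Theorem 2 (Upper Bounds).** *A valid input $\Gamma\vdash\varphi$ has a proof with at most*

1. *$2^{|\varphi|^2}$ threads;*
2. *$2^{2|\varphi|}$ threads, if $\varphi$ has modal depth at most one;*
3. *$2^{2q^2|\varphi|}$ threads, if $\mathcal P$ is finite and $q=2^{|\mathcal P|}$.*

*Proof.* We extend non-initial leaves in rounds. A round at $\Psi$ begins by putting $B=B(\Psi)$, choosing a blocked slot of $B$, and collecting its duties in one component $\pi$. For the root slot, $\pi$ is the root. Otherwise $\pi$ is a new nesting created by $(n_s)$ or $(\Box_s)$. The remaining duties are supplied by the diamond rule. This is possible at the root because $*\preceq^*_\Gamma s'$ implies $s'=*$. No branching has occurred so far.

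(1) Complete the round by decomposing every conjunction and disjunction in $\pi$ that has not yet been decomposed there, including those that appear in the process. This uses $(\land)$ at most $|\varphi|$ times per branch.

Let $\Psi'$ be a resulting non-initial leaf, and let $\tau$ fit $\pi$ in $\Psi'$. By induction on formulae, every member of $\pi$ lies in $F(B(\Psi'),\tau)$. Since the slot was blocked, $B(\Psi')\supsetneq B$. There are fewer than $|\varphi|$ modal subformulae, so every thread ends within $|\varphi|$ rounds.

(2) First decompose $\varphi$ fully in the root, and then perform a round as in (1). This round adds only formulae without modalities. It cannot enlarge $B$, so all its leaves are initial.

(3) We complete each round differently. For each of the $q$ valuations $\tau$, choose a duty $\chi_\tau\notin F(B,\tau)$. The *$\tau$-process* works through a list of members of $\pi$, initially just $\chi_\tau$, and handles each formula at most once. It skips modal formulae and members of $F(B,\tau)$. On other formulae it acts as follows.

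- On a disjunction, it applies $(\lor)$ and lists both disjuncts.
- On a conjunction, it applies $(\land)$ and, in each premise, lists the conjunct added there.
- On a literal, which is then true under $\tau$, it *fails*.

It *succeeds* if it exhausts its list without failing.

The processes take turns cyclically. A turn lasts until the process has applied $(\land)$ once or has terminated. On each branch, the round ends when one process succeeds or all have failed.

If all have failed, no valuation fits $\pi$, and the leaf is initial. Such a round uses $(\land)$ at most $q|\varphi|$ times on the branch.

Suppose instead that the $\tau$-process succeeds at $\Psi'$ after applying $(\land)$ exactly $r$ times. The whole round has then used $(\land)$ at most $q(r+1)$ times on this branch. Put $B'=B(\Psi')$. By induction on formulae, everything the process listed lies in $F(B',\tau)$. This includes $\chi_\tau$, so $B'\ne B$. Hence $F(B',\tau)\setminus F(B,\tau)$ contains $r$ conjunctions and at least one modal formula.

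The sum $\sum_\tau|F(B,\tau)|$ has therefore grown by at least $r+1$. It never exceeds $q|\varphi|$. So the construction terminates, and each thread has at most $q^2|\varphi|+q|\varphi|$ applications of $(\land)$. ∎

Over a finite vocabulary we can do much better. We read a tentative model off the current sequent and follow the reasons why $\varphi$ is true in it. The model will need revising only a bounded number of times.

**Theorem 3 (Finite Vocabularies).** *If $\mathcal V$ is finite, then every valid input $\Gamma\vdash\varphi$ with $\|\varphi\|=N$ has a proof with at most $N^{c(1+q\log N)}$ threads, where $q=2^{|\mathcal P|}$ and $c=(|\mathcal S|+1)3^{|\mathcal P|}$.*

*Proof.* First apply $(n_s)$ for every $s\in\mathcal S$. Give the root a special label $0\notin\mathcal S$. A *profile* of a sequent is a pair $(\ell,\Lambda)$, where $\Lambda$ is a set of literals included in some component with label $\ell$. Rules never remove profiles, and a non-initial sequent has at most $c$ of them.

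Fix a non-initial leaf $\Psi$. Call a sequent above $\Psi$ an *exit* if it has a profile that $\Psi$ lacks. We construct a derivation of $\Psi$ with at most $N^{1+q\log N}$ leaves, all of them exits. Repeating this at non-initial leaves takes at most $c$ stages on each thread, which gives the theorem.

For each profile $(\ell,\Lambda)$ of $\Psi$ in which $\Lambda$ is inclusion-maximal for $\ell$, choose a component $a$ with label $\ell$ whose literals are exactly $\Lambda$. Call it an *anchor*, and choose a valuation $\tau_a$ that fits it. The root is an anchor, and every standpoint labels an anchor. Let $X_s$ be the set of valuations of the anchors labelled $s$. By maximality, a sequent above $\Psi$ is an exit whenever

- (a) some anchor $a$ is no longer fitted by $\tau_a$, or
- (b) some nesting labelled $s$ is fitted by no member of $X_s$.

Form a model $\mathcal M$ from the anchors and their valuations. Put an anchor labelled $s'$ into $\sigma(s)$ iff $s'\preceq^*_\Gamma s$, and put the root into $\sigma(*)$ only. This is a model of $\Gamma$. Say that $\psi$ is *true under $\tau$* if it is true when its outermost modal subformulae are evaluated in $\mathcal M$ and its remaining literals by $\tau$. Put $g(n)=nN^{q\log n}$.

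*Claim.* Let $\psi$, of length $n$, belong to a component $\pi$ of a sequent at or above $\Psi$. Let $X$ be a non-empty set of valuations under each of which $\psi$ is true. Then this sequent has a derivation with at most $g(n)$ leaves, of which at most $n^{|X|}$ are not exits. In those that are not exits, no member of $X$ fits $\pi$.

We prove the claim by induction on $\psi$.

*Literal.* No member of $X$ fits $\pi$, so the trivial derivation suffices.

*Conjunction.* Apply $(\land)$ and use the induction hypothesis with $X$ in both premises. Both bounds are superadditive in $n$.

*Case $\Diamond_s\chi$.* The formula $\chi$ is true at some anchor $a\in\sigma(s)$. Add $\chi$ to $a$ and use the induction hypothesis with $\{\tau_a\}$. By (a), all leaves are exits.

*Case $\Box_s\chi$.* Create $(s)[\chi]$ and use the induction hypothesis with $X_s$. By (b), all leaves are exits.

*Disjunction.* Apply $(\lor)$. Name the disjuncts $\psi_1,\psi_2$ so that their lengths satisfy $n_1\ge n_2$. Let $X_1$ consist of the members of $X$ under which $\psi_1$ is true, and put $X_2=X\setminus X_1$. If either set is empty, one use of the induction hypothesis suffices.

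Otherwise treat $\psi_1$ with $X_1$ first. At each resulting leaf that is not an exit, treat $\psi_2$ with $X_2$. At most $n_1^{|X_1|}n_2^{|X_2|}\le n^{|X|}$ leaves are not exits, and no member of $X$ fits $\pi$ in them. Since $n_2\le n/2$, the total number of leaves is at most
$$g(n_1)+N^qg(n_2)\le(n_1+n_2)N^{q\log n}\le g(n).$$

This proves the claim. By validity, $\varphi$ is true at the root of $\mathcal M$. Apply the claim to $\varphi$ with the valuation of the root. By (a), all leaves are exits. ∎

## 5 Forcing Large Proofs

Our lower bounds use a variant of the Prover–Delayer method of Pudlák and Impagliazzo (2000). We walk through an arbitrary proof from its conclusion upwards.

**Definition 6 (Guide).** At each application of $(\land)$, a *guide* either names a premise or declares the choice *free*, depending on the walk so far. If $(\land)$ was applied earlier in the walk to the same formula in the same component, the guide names the side taken then.

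By the last convention, we need only describe guides at first applications.

**Lemma 2.** *Suppose that no walk obeying a guide meets an initial sequent before making $t$ free choices. Then every proof of the input has at least $2^t$ threads.*

*Proof.* The $2^t$ outcomes of the first $t$ free choices lead to pairwise incomparable nodes of the proof tree. ∎

The guide need not be defined beyond these $t$ choices. To create free choices we use
$$\mathrm{fork}_r(\psi):=(r\lor\psi)\land(\neg r\lor\psi),$$
where $r$ is a fresh variable. This formula is equivalent to $\psi$. A guided walk never puts both $r$ and $\neg r$ into one component. Forks play the role of the substitutions that convert depth into tree size in resolution (Urquhart 2011).

When repeated subformulae are counted once, forks can be nested at little cost.

**Theorem 4 (Lower Bounds by Size).** *There are valid S5 formulae of size $O(m)$ that need $2^{m^2}$ threads. There are also valid formulae of size $O(m)$ in one variable that need $2^m$ threads.*

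*Proof.* For $m\ge2$, define
$$D_0:=\neg a_m\lor\bigvee_{1\le i<m}(\neg a_i\land\Box a_{i+1}),\qquad D_j:=\mathrm{fork}_{r_j}(D_{j-1}).$$
The formula $\Box a_1\lor\Diamond D_m$ has size $O(m)$. In a counter-model, $D_0$ would be false everywhere and $a_1$ false somewhere. Inductively, each $a_i$ would be false somewhere, contradicting the falsity of $\neg a_m$ everywhere. So the formula is valid.

A component has *kind* $i$ if it was created from $\Box a_i$. The guide declares forks free. At $\neg a_i\land\Box a_{i+1}$, it goes right iff the component has kind $i$.

The literal $a_i$ appears only in components of kind $i$. For $i<m$, these never receive $\neg a_i$. An initial sequent therefore has a component of kind $m$ containing $D_0$. Moreover, a component of kind $i+1$ can be created only after one of kind $i$ has received $D_0$. Getting $D_0$ into a component takes $m$ free choices in that component, so Lemma 2 applies with $t=m^2$.

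For the second statement, put $\beta_0=p\lor\neg p$ and $\beta_j=\beta_{j-1}\land\beta_{j-1}$. Use $\beta_m$ and declare all choices free. ∎

These formulae have exponential length. The remaining constructions are measured by length.

**Theorem 5 (One Variable, One Standpoint).** *For each $H\ge1$, there is a valid S5 formula in one variable, of length $O(4^H)$, that needs $2^{H^2}$ threads.*

*Proof.* Put $m=2^H$. For a literal $L$, define $L^0\cdot\psi=\psi$ and $L^j\cdot\psi=L\land(L^{j-1}\cdot\psi)$. Let
$$\theta_0:=p\lor\neg p,\qquad \theta_h:=\Box\big((p^m\cdot\theta_{h-1})\lor((\neg p)^m\cdot\theta_{h-1})\big).$$
Each $\theta_h$ is valid. Since $\|\theta_h\|=2\|\theta_{h-1}\|+4m+2$, we have $\|\theta_H\|=O(4^H)$.

Fix a proof of $\theta_H$. A component has *level* $h$ if it was created from $\theta_h$. Each tuple $(j_1,\dots,j_H)\in[m]^H$ defines a guide without free choices. In each component of level $h$, the guide goes left at whichever of $p^{j_h}\cdot\theta_{h-1}$ and $(\neg p)^{j_h}\cdot\theta_{h-1}$ is decomposed first. At every other conjunction it goes right.

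A component without $\theta_0$ then contains at most one distinct literal. The resulting thread must therefore introduce $\theta_0$. For $h\in[H]$, the formula $\theta_{h-1}$ can be introduced only in a component of level $h$, by decomposing one of its two chains completely. Creating that component requires $\theta_h$.

It follows that the thread goes left at every level. At level $h$ it does so only at exponent $j_h$. Thus the thread determines the tuple, and the proof has at least $m^H$ threads. ∎

For the next two results we need expander graphs. By Friedman (2008), for fixed even $d\ge4$ and all sufficiently large $N$, there is a $d$-regular graph on $N$ vertices whose second eigenvalue is at most $2\sqrt{d-1}+1$. Fix $d=2^{16}$, so that this bound is below $d/64$, and call the graph $G_N$.

Let $e(A)$ count the ordered pairs of adjacent vertices in a set $A$. The standard eigenvalue estimate (Alon and Chung 1988) gives
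$$e(A)\le\Big(\frac{|A|}{N}+\frac1{64}\Big)d\,|A|.\tag{1}$$
In particular, if $|A|\le N/2$, then $d|A|-e(A)\ge|A|$ edges leave $A$.

Following Tseitin (1968) and Urquhart (1987), give each edge $f$ a variable $x_f$, and give the vertices charges in $\{0,1\}$ with odd sum. The *equation* of a vertex says that its incident variables sum to its charge modulo 2. Adding all equations gives $0=1$, so they have no common solution. We recall the standard adversary for them.

**Lemma 3.** *Successive queries for the variables $x_f$ can be answered so that, after $t\le N/4$ queries, there is a set $O$ of at least $N-t$ vertices with the following property. For every $u\in O$, the answers extend to an assignment satisfying the equations of all vertices other than $u$.*

*Proof.* Answer repeated queries as before. Delete each newly answered edge and add its value to the charges of its endpoints. We maintain that exactly one connected piece $O$ of the remaining graph has odd total charge. Initially $O$ is the whole graph.

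If the queried edge is not a bridge, answer 0. If it is a bridge, choose the answer that makes the smaller side even, breaking ties arbitrarily. The other side then inherits the parity of the old piece.

By induction, after query $t$ we have $|O|\ge(N-t+1)/2>t$. All edges leaving $O$ have been queried, so expansion gives $\min(|O|,N-|O|)\le t$. Hence $|O|\ge N-t$.

Flipping the charge of any $u\in O$ makes every piece even. The equations can then be solved along a spanning tree of each piece. ∎

**Theorem 6 (One Variable, Many Standpoints).** *For all large $N$, there is a valid formula with one variable, $O(N)$ standpoints and length $O(N)$ that needs $2^{\Omega(N)}$ threads.*

*Proof.* Write the equations of $G_N$ as $O(N)$ clauses, each in the $d$ variables of one equation. Take a standpoint $s_f\ne*$ for every edge $f$. Put $x_f^\dagger=\Diamond_{s_f}\neg p$ and $(\neg x_f)^\dagger=\Diamond_{s_f}p$. For a clause $C$, put $C^\dagger=\bigwedge_{L\in C}L^\dagger$. Our formula is
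$$\bigvee_C\,(C^\dagger\land C^\dagger).$$
Given a model, assign to $x_f$ the value of $p$ at some member of $\sigma(s_f)$. Some clause $C$ is false under this assignment, and then $C^\dagger$ is true. So the formula is valid.

At $C^\dagger\land C^\dagger$, the guide declares the choice free and queries the variables of $C$ as in Lemma 3. It can do so $\lfloor N/(4d)\rfloor$ times. Since $|O|\ge2$, the answers are consistent with each individual equation, so they satisfy $C$. At a conjunction inside $C^\dagger$, the guide picks a side containing some $L^\dagger$ with $L$ answered true.

For each $f$, at most one of $\Diamond_{s_f}p$ and $\Diamond_{s_f}\neg p$ thus becomes a member of a component. As $\Gamma$ is empty, its literal can reach only nestings labelled $s_f$. No initial sequent is met, and Lemma 2 applies. ∎

We turn to the main construction. It must force many rounds, each with many free choices. A prover who knows which modal subformula is needed next can head straight for it. We therefore hide its location, using clauses that force one of $m$ *holes* to be selected while a small linear number of queries cannot reveal which.

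**Definition 7 (Selection Clauses).** Let $k$ be large and put $N=mk$. Identify the vertices of $G_N$ with $[m]\times[k]$ and those of $G_k$ with $[k]$. Besides the edge variables $x_f$ of $G_N$, take a variable $y_{j,a}$ for each $(j,a)\in[m]\times[k]$. The clause set $\mathsf{Sel}$ expresses the following for all $(j,a)$.

- Either $y_{j,a}$ is true or the equation of the vertex $(j,a)$ holds.
- If $y_{j,a}$ is true, then $y_{j,b}$ is true for at least $15d/16$ neighbours $b$ of $a$ in $G_k$.

Each constraint involves $d+1$ variables. Thus $\mathsf{Sel}$ has $O(N)$ clauses, each with at most $d+1$ literals. Our analysis of the second constraint adapts arguments for expander codes (Sipser and Spielman 1996).

**Lemma 4 (Hidden Selection).**

1. *Every assignment satisfying $\mathsf{Sel}$ has a hole $j$ such that $y_{j,a}$ is true for more than $7k/8$ positions $a$.*
2. *Up to $N/256$ successive queries for variables can be answered, with every $y$-variable answered 0, so that the following always holds. For at least $3m/4$ holes $j$, the answers extend to an assignment that satisfies $\mathsf{Sel}$ and makes all $y_{j',a}$ with $j'\ne j$ false.*

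*Proof.* (1) Some equation fails, so $Y=\{a: y_{j,a}\text{ is true}\}$ is non-empty for some $j$. The second constraint gives $e(Y)\ge15d|Y|/16$ in $G_k$. By inequality (1), $|Y|/k\ge59/64>7/8$.

(2) Answer the $x$-variables by Lemma 3 and the $y$-variables by 0. Call a vertex *bad* if it lies outside $O$ or its $y$-variable has been queried. There are at most $N/256$ bad vertices. Hence at least $3m/4$ holes have at most $k/64$ bad positions. Fix such a hole $j$, and let $Q\subseteq[k]$ be its set of bad positions.

Start with $A=Q$. While some vertex of $G_k$ outside $A$ has more than $d/16$ neighbours in $A$, add it to $A$. If $Q$ is empty, nothing is added. Otherwise, suppose that $A$ reaches size $2|Q|\le k/32$. The added vertices then give
$$e(A)>2|Q|\,d/16=d|A|/16,$$
whereas inequality (1) gives $e(A)\le3d|A|/64$. So the process stops earlier.

Consequently $Y=[k]\setminus A$ is non-empty and avoids $Q$, and each member of $Y$ has at least $15d/16$ neighbours in $Y$. Make $y_{j,a}$ true for $a\in Y$ and all other $y$-variables false. Pick $u\in\{j\}\times Y\subseteq O$, and use Lemma 3 to satisfy all equations except that of $u$. This assignment has the required properties. ∎

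**Theorem 7 (Main Lower Bound).** *For all large $n$, there is a valid S5 formula of modal depth two and length at most $n$ whose proofs in $\mathsf{NS}(\mathcal V)$ all have $2^{\Omega(n^2/\log n)}$ threads. Here $\mathcal V$ is any vocabulary with infinitely many variables.*

*Proof.* *Construction.* Let $m=2^h$, $k=8h$ and $N=mk$, with $h$ large. A Hamming ball of radius $k/4$ in $\{0,1\}^k$ has at most $2^{0.82k}$ points. Greedy selection (Gilbert 1952) therefore yields words $w_0,\dots,w_m\in\{0,1\}^k$ at pairwise distance at least $k/4$. We call the indices $0,\dots,m$ *pigeons*.

Take further variables $c_a$ and $z_{j,a}$. Let $W_i$ be the conjunction of literals stating that $(c_1,\dots,c_k)=w_i$. Let $K$ consist of the clauses of $\mathsf{Sel}$ and, for all $(j,a)$, the two *writing clauses*
$$\neg y_{j,a}\lor\neg c_a\lor\Box z_{j,a},\qquad \neg y_{j,a}\lor c_a\lor\Box\neg z_{j,a}.$$
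These copy the selected positions of a pigeon's word into its hole. With a fresh variable $r_C$ for each $C\in K$, define
$$\varphi_m:=\bigvee_{i=0}^m\Box\overline{W_i}\ \lor\ \bigvee_{C\in K}\Diamond\,\mathrm{fork}_{r_C}(\overline C).$$
This formula has modal depth two and length $\Theta(mk)$.

*Validity.* In a counter-model, every $C\in K$ is true everywhere, and each $W_i$ is true at some precisification $\pi_i$. By Lemma 4(1), each $\pi_i$ makes more than $7k/8$ of the $y$-variables of some hole true. Two pigeons $i\ne i'$ do so for the same hole $j$.

Their sets of positions overlap in more than $3k/4$ places, so the overlap includes a position $a$ at which $w_i$ and $w_{i'}$ differ. The writing clauses now give both $\Box z_{j,a}$ and $\Box\neg z_{j,a}$, which is impossible.

*The guide.* The only box subformulae of $\varphi_m$ are the $\Box\overline{W_i}$. A component *belongs* to pigeon $i$ if it was created from $\Box\overline{W_i}$. The root and the nestings created by $(n_s)$ belong to pigeon 0. A pigeon may have any number of components.

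For each pigeon $i$, the guide keeps a separate copy of the answering strategy of Lemma 4(2). It also keeps a partial assignment $\rho_i$, which initially sets only $(c_1,\dots,c_k)=w_i$. All pigeons start *unplaced*. Put
$$t=\Big\lfloor\frac{N}{256(d+1)}\Big\rfloor .$$

Forks are free. When the fork for $C$ is first decomposed in a component of an unplaced pigeon $i$, the guide queries the $x$- and $y$-variables of $C$ and adds the answers to $\rho_i$.

Immediately after the $t$-th such event for $i$, the guide *places* $i$. It picks an unoccupied hole $j$ among those provided by Lemma 4(2), and extends $\rho_i$ by the corresponding satisfying assignment of $\mathsf{Sel}$. During the first $mt/2$ free choices, at most $m/2$ pigeons are placed. The lemma provides $3m/4$ holes, so placement is always possible during this period.

Call a disjunct of a clause *granted* to $i$ in either of the following cases.

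- It is a literal true under $\rho_i$.
- Pigeon $i$ is placed in hole $j$, and the disjunct is $\Box z_{j,a}$ with $w_i(a)=1$, or $\Box\neg z_{j,a}$ with $w_i(a)=0$.

Granted disjuncts remain granted. Moreover, once the fork for $C$ has been decomposed in a component of $i$, some disjunct of $C$ is granted to $i$. For $C\in\mathsf{Sel}$, this holds because $\rho_i$ assigns all variables of $C$ and extends to a satisfying assignment. For a writing clause, $\rho_i$ assigns $y_{j,a}$. If the value is 0, then $\neg y_{j,a}$ is granted. If it is 1, then $i$ is placed in $j$, and either the $c$-literal or the box is granted.

The remaining conjunctions lie inside the formulae $\overline C$. At these, in a component of $i$, the guide picks a side that has among its conjuncts the negation of a disjunct granted to $i$. By the previous paragraph and induction along the walk, such a side exists.

*No initial sequent is met.* Consider a component of pigeon $i$ during the first $mt/2$ free choices.

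- Its literals in the variables $x$, $y$ and $c$ are all false under $\rho_i$, including those obtained from $\overline{W_i}$. No two of them are complementary.
- It contains at most one of $r_C$ and $\neg r_C$.
- A literal in $z_{j,a}$ can arrive only through the diamond rule, applied to the negation of a box granted to some pigeon. Hole $j$ holds at most one pigeon, so at most one of $\Box z_{j,a}$ and $\Box\neg z_{j,a}$ is ever granted.

By Lemma 2, every proof has at least $2^{mt/2}=2^{\Omega(m^2k)}$ threads. Given $n$, choose the largest $h$ with $\|\varphi_m\|\le n$. Then $mk=\Theta(n)$ and $k=\Theta(\log n)$, so $m^2k=\Theta(n^2/\log n)$. ∎

*Proof of Theorem 1.* Size is at most length. The upper bounds therefore follow from Theorem 2(1) for infinite $\mathcal P$, from Theorem 2(3) for finite $\mathcal P$, and from Theorem 3 for length over a finite vocabulary. Theorem 4 gives the lower bounds by size. Theorems 5, 6 and 7 give the lower bounds by length in the three rows respectively. ∎

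Call a non-deterministic procedure *thread-based* if each run outputs one path of sequents and, on every valid input, the outputs include all threads of some proof in $\mathsf{NS}(\mathcal V)$.

**Corollary 1.** *If $\mathcal P$ is infinite, then every thread-based procedure makes $\Omega(n^2/\log n)$ binary choices in the worst case on inputs of length at most $n$, whatever its running time. In particular, no procedure whose only non-determinism is to guess $o(n/\log n)$ colorings of the input is thread-based.*

*Proof.* A procedure making at most $b$ binary choices has at most $2^b$ runs, so Theorem 7 applies. A coloring takes at most one binary choice per occurrence of $\land$, and hence at most $n$ in total. ∎

## 6 Conclusion and Future Work

We have bounded the worst-case size of tree-like proofs in $\mathsf{NS}(\mathcal V)$ for every vocabulary. Proofs of size $2^{O(n)}$, which the coloring method aimed at, exist for a fixed finite set of variables and at modal depth one. In general they do not exist, already for S5 at modal depth two. Over a fixed finite vocabulary, proofs of size quasi-polynomial in the length always exist, and polynomial ones do not.

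Five of the six entries in Theorem 1 are tight up to a constant factor in the exponent. In the sixth we have not closed the gap between $n^2/\log n$ and $n^2$. The logarithm enters our construction because each of the $m$ holes stores a name of length $\Theta(\log m)$. Our lower bounds also depend on proofs being trees and on the absence of cut, and Lemma 1 shows that deciding validity avoids the superexponential cost. It would be useful to find the corresponding classification for calculi that can share subproofs.
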